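# At High Accuracy, the Regressor Exponent of Division-Free Adaptive LQ Control Grows Quadratically with the Plant Order and Then Saturates

Claude

*Autonomous unpublished manuscript*

**Summary.** A division-free adaptive linear quadratic (LQ) regulator converts the signals $\varphi$, $\varphi A$, $\varphi B$ into a regression for the feedback gain, whose regressor is proportional to $\varphi^q$. We ask how the least exponent $q$ depends on the plant order $n\ge4$. The gain must be $(1+\varepsilon)$-optimal, with unit weights, for all pairs with $\|A\|,\|B\|\le1$ and Riccati solution $P\preceq\kappa I$, where $\kappa$ exceeds an absolute constant. Up to absolute factors, the least exponent is $n^2\ln\kappa\,\ln(\kappa/\varepsilon)$ if $\kappa\ge n^3$ and $\kappa/\varepsilon\ge n^n$. It is $\kappa\ln(1/\varepsilon)$ if $\kappa\le n^2$ and $\varepsilon$ is below a fixed power of $1/\kappa$. The first value is attained by an explicit formula, in which the exponential of the Hamiltonian matrix is replaced by a product of its shifted characteristic polynomials. The lower bounds already hold for a single input.

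## 1 Introduction

Dynamic regressor extension and mixing [2] supplies a self-tuning regulator with measurable signals $z_A=\varphi A$ and $z_B=\varphi B$. The scalar regressor $\varphi(t)\in[0,1)$ starts from zero, so division by it is undesirable. Glushchenko and Lastochkin [1] obtain a regression for the LQ gain from these signals by additions and multiplications only. Their procedure for general rational dependence on the parameters is given in [3].

The price is that $\varphi$ is raised to a power. The scheme of [1] truncates the Hamiltonian exponential at degree $p$, and its regressor for the feedback gain is proportional to $\varphi^{2pn+1}$. In the two experiments of [1] this exponent is 211 and 681, and $0.9^{681}<10^{-31}$. It is observed there that increasing $p$ removes the bias but destroys the excitation. We ask how much of this loss is unavoidable, and in particular how it must grow with the plant order.

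The relevant formulas for the Riccati solution fall into two groups.

**Fixed functions of the Hamiltonian.** This group includes the exponential formula [4, 5], its Taylor and Padé versions, and rational approximations of the sign function. For real spectra, the approximants of Zolotarev and Newman have degree logarithmic in the eigenvalue spread [6, 7]. For complex spectra the degree is governed by a condenser capacity [8, 9], which is large if the closed loop is lightly damped. Recent analyses and applications are found in [10–12].

**Formulas that use the spectrum.** The method of Bass [13] evaluates the stable factor of the characteristic polynomial at the Hamiltonian. It is exact, but this factor is not rational in $(A,B)$, so it cannot be formed from $\varphi,z_A,z_B$ by ring operations.

Let $\kappa$ bound the Riccati solution and let $\varepsilon$ be the admissible relative loss of cost. For normalized plants and $\kappa$ above an absolute constant, the contributions are as follows.

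- **C1.** An explicit parametrization is given, with exponent $O\big(n^2\ln(n\kappa)[\ln(\kappa/\varepsilon)+n\ln n]\big)$. It covers lightly damped and defective closed loops. By comparison, for $n,m\ge2$, any fixed rational function substituted into the exponential formula needs degree at least of order $\kappa\ln(1+2/\varepsilon)$.
- **C2.** A second parametrization has exponent $O(\kappa\ln(\kappa/\varepsilon))$ for every plant order.
- **C3.** Lower bounds with the factor $n^2$ are proved for all division-free parametrizations (Proposition 5).
- **C4.** Consequently, for $n\ge4$, C1 is optimal up to an absolute factor if $\kappa\ge n^3$ and $\kappa/\varepsilon\ge n^n$. So is C2 if $\kappa\le n^2$ and $\varepsilon$ is below a fixed power of $1/\kappa$.

The construction extends Newman's product [6] and uses the tapered spacing of nodes explained in [14]. C2 applies Chebyshev iteration to a least-norm problem. The lower bounds use potential theory in the tradition of [8], along a line of plants that changes stability on the order of $n^2$ times. Hershkowitz and Schneider [15] bound the number of such changes by $n^2$ under mild conditions. To our knowledge, the formula in C1 and the dependence on $n$ in C3 and C4 are new.

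Section 2 states the problem, Section 3 presents the results, and Section 4 gives examples. The longer proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute and may change between occurrences. We write $L_1=[I\ \ 0]^T$ and $L_2=[0\ \ I]^T\in\mathbb R^{2n\times n}$, and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

## 2 Problem statement

Consider the regulator problem

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\qquad \int_0^\infty(\|x\|^2+\|u\|^2)\,dt\to\min .$$

For a stabilizable pair put $G=BB^T$, and let $P\succ0$ be the stabilizing solution [16] of

$$A^TP+PA-PGP+I=0. \tag{1}$$

Define

$$K^*=-B^TP,\qquad F=A-GP,\qquad D=\begin{bmatrix}-A&G\\ I&A^T\end{bmatrix},\qquad \chi(s)=\det(sI-D).$$

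The uncertainty class is

$$\mathcal P=\{(A,B)\text{ stabilizable}:\ \|A\|\le1,\ \|B\|\le1,\ P\preceq\kappa I\}.$$

Other positive definite weights and norm bounds reduce to these by changes of coordinates and time scale. Throughout, $0<\varepsilon\le1$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant.

A gain $K$ is *$\varepsilon$-optimal* if $A+BK$ is Hurwitz and $P_K\preceq(1+\varepsilon)P$, where

$$(A+BK)^TP_K+P_K(A+BK)+I+K^TK=0. \tag{2}$$

**Definition 1.** A *division-free parametrization of exponent $q$* consists of a real scalar polynomial $\delta$ and a real matrix polynomial $\mathcal Y$, both of degree at most $q$ in the entries of $(A,B)$. It is $\varepsilon$-optimal if, everywhere on $\mathcal P$, $\delta\ne0$ and $K=\mathcal Y/\delta$ is $\varepsilon$-optimal.

The signals $\Delta=\varphi^q\delta(A,B)$ and $y=\varphi^q\mathcal Y(A,B)$ are then polynomials in $\varphi,z_A,z_B$, and they satisfy

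$$y(t)=\Delta(t)K. \tag{3}$$

Conversely, any regression (3) formed by polynomials of degree at most $q$ in $\varphi,z_A,z_B$ gives such a pair on setting $\varphi=1$.

**Proposition 1.** *Let $(A,B)\in\mathcal P$.*

*a) $P\succeq I/3$ and $\|F\|\le2\kappa$. The eigenvalues $\lambda_j$ of $-F$ satisfy*

$$\operatorname{Re}\lambda_j\ge\frac1{2\kappa},\qquad |\lambda_j|\le2,\qquad \chi(s)=\chi(-s)=\prod_{j=1}^n(s-\lambda_j)(s+\bar\lambda_j).$$

*b) If $\|K-K^*\|^2\le\varepsilon/2$, then $K$ is $\varepsilon$-optimal. If $K$ is $\varepsilon$-optimal, then $\|K-K^*\|\le4\kappa\sqrt\varepsilon$.*

*Proof.* See Appendix A.

*Goal.* Determine the least exponent $q^*=q^*(n,m,\kappa,\varepsilon)$ of an $\varepsilon$-optimal parametrization, with constants that do not depend on $n$.

**Remark 1.** Only the feedback gain is considered. The upper bounds apply to every pair in $\mathcal P$, including those augmented with integrators as in [1]. The lower bounds concern parametrizations valid on the whole of $\mathcal P$.

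## 3 Main result

### 3.1 Fixed functions of the Hamiltonian

The gain in [1] has the form

$$K=-B^T\Phi_{21}\Phi_{11}^{-1},\qquad \Phi=f(D), \tag{4}$$

where $f$ is a Taylor polynomial of the exponential. A Padé approximant is suggested there as an improvement. The following elementary case of the capacity bound [8] limits every such replacement.

**Proposition 2.** *Let $n,m\ge2$, and let $f$ be a real rational function independent of the plant. If (4) is defined and $\varepsilon$-optimal on $\mathcal P$, then $f$ has at least $\frac{\kappa}{2\pi}\ln(1+2/\varepsilon)$ finite zeros and poles in total, counted with multiplicity.*

*Proof.* See Appendix B.

In particular, the exponent $2pn+1$ is at least of order $n\kappa\ln(1+2/\varepsilon)$.

### 3.2 Parametrization by shifted characteristic polynomials

The obstruction disappears if the function depends on the plant through $\chi$, whose coefficients are polynomials in $(A,B)$. With a sufficiently large absolute constant $C_1$, put

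$$\ell=C_1\big(\ln(\kappa/\varepsilon)+n\ln n\big),\qquad \sigma=(n\kappa)^{-2},\qquad s_k=e^{\sqrt k-\ell}.$$

Let $k$ run over the integers with $\sigma\le s_k\le1/\sigma$. Their number is $N\le8\ell\ln(n\kappa)+1$. Define

$$g_\tau(s)=\prod_k\chi(s+\tau s_k),\qquad M_\tau=\big[\,g_\tau(D)L_1\quad g_\tau(-D)L_2\,\big], \tag{5}$$

$$\delta=\int_1^2\det M_\tau\,d\tau,\qquad Y=-\int_1^2L_2^T\operatorname{adj}(M_\tau)\,g_\tau(-D)L_1\,d\tau . \tag{6}$$

**Proposition 3.** *Everywhere on $\mathcal P$,*

$$\delta>0,\qquad 0\preceq P-Y/\delta\preceq e^{-\ell}I .$$

*Hence $(\delta,-B^TY)$ is an $\varepsilon$-optimal parametrization of exponent*

$$8n^2N+1\le Cn^2\ln(n\kappa)\big(\ln(\kappa/\varepsilon)+n\ln n\big).$$

*Proof.* See Appendix C.

The formula works because the eigenvalues of $D$ come in mirror pairs $\lambda_j,-\bar\lambda_j$. Summed over all scales, each pair contributes nonnegatively to $\ln|g_\tau(z)/g_\tau(-z)|$ for $z$ near the spectrum of $-F$, up to a small error. The pair next to $z$ contributes an amount of order $\ell$. This fails when a shift resonates with a difference of two eigenvalues. Integration over $\tau$ removes the resonances without raising the degree, and it causes no cancellation because $\det M_\tau\ge0$.

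### 3.3 The least exponent and the adaptive law

For large plants, determinants can be avoided altogether.

**Proposition 4.** *For all $n$ and $m$ there is an $\varepsilon$-optimal parametrization with $\delta=1$ and exponent at most $C\kappa\ln(\kappa/\varepsilon)$.*

*Proof.* See Appendix D.

**Proposition 5.** *There is an absolute constant $C_0$ such that the following hold for $n\ge4$ and $m\ge1$.*

*a) If $\varepsilon\le\kappa^{-C_0}$, then $q^*\ge c\,n^2\ln(1+\kappa/n^2)\ln(1/\varepsilon)$.*

*b) If $\kappa\ge n^{C_0}$, then $q^*\ge c\,n^2\ln^2\kappa$ for every $\varepsilon\le1$.*

*Proof.* See Appendix E.

**Theorem 1.** *Let $n\ge4$, $m\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1$.*

*a) If $\kappa\ge n^3$ and $\kappa/\varepsilon\ge n^n$, then*

$$q^*\asymp n^2\,\ln\kappa\,\ln(\kappa/\varepsilon),$$

*and this order is attained by (5), (6).*

*b) If $\kappa\le n^2$ and $\varepsilon\le\kappa^{-C_0}$, then*

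$$q^*\asymp\kappa\,\ln(1/\varepsilon).$$

*Proof.* The upper bounds follow from Propositions 3 and 4. If $\varepsilon\le\kappa^{-C_0}$, both lower bounds follow from Proposition 5a. Indeed, $n^2\ln(1+\kappa/n^2)$ is at least $\frac13n^2\ln\kappa$ in case a), and at least $\kappa\ln2$ in case b).

It remains to treat case a) with $\varepsilon>\kappa^{-C_0}$. Then $\ln(\kappa/\varepsilon)\asymp\ln\kappa$ and $\kappa^{C_0+1}\ge n^n$. For $n\ge C_0(C_0+1)$ this gives $\kappa\ge n^{C_0}$. For smaller $n$ the same inequality holds by the choice of $\kappa_0$. So Proposition 5b applies. ∎

Either parametrization can be used with an integral adaptive law of the type in [1].

**Corollary 1.** *Let $(A,B)\in\mathcal P$, and let (3) come from an $\varepsilon$-optimal parametrization. Apply $u=\hat Kx+v$, where $v$ is a bounded probing signal that vanishes after time $t_e$, and*

$$\dot{\hat K}=-\Gamma\Omega(\Omega\hat K-\Upsilon),\qquad \Omega=\int_0^te^{-s}\Delta^2ds,\qquad \Upsilon=\int_0^te^{-s}\Delta y\,ds,\qquad\Gamma>0 .$$

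*If $\int_0^{t_e}\varphi^2dt>0$, then each entry of $\hat K$ converges monotonically and exponentially to the corresponding entry of the $\varepsilon$-optimal gain $K$, and $x\to0$ exponentially.*

*Proof.* Since $\Upsilon=\Omega K$, we have $\hat K(t)-K=\exp(-\Gamma\int_0^t\Omega^2)(\hat K(0)-K)$. Also $\Omega(t)\ge\Omega(t_e)>0$ for $t\ge t_e$. Thus $A+B\hat K(t)$ is an integrable perturbation of a Hurwitz matrix, and Gronwall's inequality completes the proof. ∎

### 3.4 Tuning guidelines

Formulas (5), (6) need an upper bound on $\kappa$, but no horizon and no information about frequencies. To implement them, replace $D$ by the measurable matrix $z_D=\varphi^2D$ of [1], and replace $s_k$ by $\varphi^2s_k$. The results are $\varphi^{8n^2N}\delta$ and $\varphi^{8n^2N}Y$. Multiplying them by $\varphi$ and $-z_B^T$, respectively, gives (3).

The integrands in (6) are polynomials in $\tau$, so a Gauss rule with $2n^2N+1$ nodes is exact. The number of arithmetic operations is therefore polynomial in $n$, $m$ and $N$. All statements assume exact arithmetic, and the constants have not been optimized.

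## 4 Examples

For $n=1$ we have $\chi(s)=s^2-\lambda^2$. The error is controlled by $E_\tau=g_\tau(-F)^{-1}g_\tau(F)$, as shown in (7) below. In this case it is a Newman-type product:

$$E_\tau=\prod_k\frac{\tau s_k-2\lambda}{\tau s_k+2\lambda}.$$

Next take the oscillator $A=\omega J$, $B=\beta I$ with $\beta=1/\kappa$, on which Proposition 2 rests. With $\lambda=\beta+i\omega$,

$$\|E_\tau\|=\prod_k\frac{|\tau s_k-2\beta|}{\tau s_k+2\beta}\cdot\frac{|\tau s_k-2\lambda|}{|\tau s_k+2\lambda|}\le\prod_k\frac{|\tau s_k-2\beta|}{\tau s_k+2\beta}.$$

The bound does not contain $\omega$. A fixed function has to distribute its zeros and poles over all possible frequencies, whereas the zeros of $g_\tau$ move with the unknown frequency.

## 5 Conclusion

At high accuracy, the least regressor exponent grows quadratically with the plant order while $n\le\kappa^{1/3}$. It stops growing, up to a constant factor, once $n\ge\kappa^{1/2}$. Three questions remain open.

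1. For $n^2<\kappa<n^3$ and $\varepsilon\to0$, the bounds differ by a factor $O(\ln n)$.
2. It is not known whether the term $n\ln n$ in Proposition 3 can be removed. This term is the reason for the accuracy condition in Theorem 1a.
3. The behavior of (5), (6) under rounding and measurement noise has not been studied.

## Appendix

### A. Proof of Proposition 1

a) Testing (1) on a unit eigenvector of $P$ with eigenvalue $p$ gives $1\le2p+p^2$, so $p>1/3$. The bounds $\|F\|\le1+\kappa$ and $\|D\|\le2$ are immediate. Since $F^TP+PF=-I-PGP\preceq-P/\kappa$, we have $\operatorname{Re}\lambda_j\ge1/(2\kappa)$. Finally, $D$ is similar to $\operatorname{diag}(-F,F^T)$, as displayed in Appendix C.

b) With $\tilde K=K-K^*$,

$$(A+BK)^TP+P(A+BK)+I+K^TK=\tilde K^T\tilde K .$$

If $\|\tilde K\|^2\le\varepsilon/2$, this gives stability and $P_K\preceq P/(1-\varepsilon/2)\preceq(1+\varepsilon)P$.

Conversely, subtract (2) and use $0\preceq P_K-P\preceq\varepsilon\kappa I$. This gives $\|\tilde K\|^2\le2\varepsilon\kappa(2\kappa+\|\tilde K\|)$, hence $\|\tilde K\|\le4\kappa\sqrt\varepsilon$. ∎

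### B. Proof of Proposition 2

Take $A=\omega J$ and $B=\beta I$ with $|\omega|\le1$ and $\beta=1/\kappa$, so that $P=\kappa I$. For larger $n$ or $m$, add a decoupled block $-I$ to $A$ and zeros to $B$.

Identify $J$ with $i$ and put $f_\pm=f(-i\omega\pm\beta)$. Then

$$K=-\frac{f_+-f_-}{f_++f_-},\qquad \frac{P_K}{P}=\frac{|f_+|^2+|f_-|^2}{|f_+|^2-|f_-|^2}.$$

Hence $\varepsilon$-optimality gives $\int_{-1}^1\ln|f_+/f_-|\,d\omega\ge\ln(1+2/\varepsilon)$. On the other hand,

$$\int_{\mathbb R}\tfrac12\Big|\ln\frac{\omega^2+a^2}{\omega^2+b^2}\Big|\,d\omega=\pi\big||a|-|b|\big| ,$$

so each zero or pole of $f$ contributes at most $2\pi\beta$ to that integral. ∎

### C. Proof of Proposition 3

The entries of $g_\tau(\pm D)$ are homogeneous of degree $2nN$ in $D$ and the shifts, and $D$ is quadratic in $(A,B)$. This gives the stated exponent. By Proposition 1b, it remains to prove the two inequalities.

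Put $r_0=\ell^{-13}\sigma$. For large $C_1$ we have

$$\ell\ge\max(n,512),\qquad N\le\ell^2,\qquad \ln(5/r_0)\le\ell/10,$$

and $n\ln\ell/\ell$ is as small as we wish.

**Step 1: an error identity.** We use the classical block diagonalization of $D$ (cf. [5, 16]). Let $W\succeq0$ solve $FW+WF^T=-G$, and put $X=P^{-1}-W$. Then $FX+XF^T=-P^{-2}$, so $X\succ0$. Testing this equation on eigenvectors of $X$ gives $X\succeq I/(4\kappa^3)$. Direct multiplication shows that

$$V=\begin{bmatrix}XP&W\\-P&I\end{bmatrix}\quad\text{satisfies}\quad VD=\operatorname{diag}(-F,F^T)V,\qquad\det V=1 .$$

The matrix $g_\tau(-F)$ is invertible for all but finitely many $\tau$. For these $\tau$ put $E=g_\tau(-F)^{-1}g_\tau(F)$ and $Z=\operatorname{diag}(g_\tau(-F),g_\tau(-F^T))$. Then

$$VM_\tau=Z\begin{bmatrix}XP&EW\\-E^TP&I\end{bmatrix},\qquad Vg_\tau(-D)L_1=Z\begin{bmatrix}EXP\\-P\end{bmatrix}.$$

Let $\delta_\tau=\det M_\tau$ and $Y_\tau=-L_2^T\operatorname{adj}(M_\tau)g_\tau(-D)L_1$. Block elimination and $(X+W)P=I$ give

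$$\begin{aligned}\delta_\tau&=(\det g_\tau(-F))^2\,\det P\,\det(X+EWE^T)>0,\\ P-Y_\tau/\delta_\tau&=E^T(X+EWE^T)^{-1}E\preceq4\kappa^3\|E\|^2I .\end{aligned}\tag{7}$$

In particular $\delta>0$, and by continuity $\delta_\tau P-Y_\tau\succeq0$ for all $\tau$.

**Step 2: the sum over the shifts.** Fix $\tau\in[1,2]$ and put

$$\Psi(w)=\sum_k\ln\Big|\frac{w+\tau s_k}{w-\tau s_k}\Big| .$$

This function is nonnegative for $\operatorname{Re}w\ge0$, and $\Psi(-\bar w)=-\Psi(w)$. For $\operatorname{Re}w\ge0$ and $r_0\le|w|\le5$ define

$$\theta=\arcsin\frac{\operatorname{Re}w}{|w|},\qquad\Lambda=\ell+\ln\frac{|w|}\tau\in[0.9\ell,2\ell],\qquad\psi(w)=2\pi\theta\Lambda .$$

We claim that, with $\eta=C(\ln\ell+\ell/(n^2\kappa))$,

$$\Psi(w)\ge\psi(w)-\eta\quad\text{if }|w|\ge1/(2\kappa), \tag{8}$$

$$\Psi(w)\le\psi(w)+\eta\quad\text{if }\big||w|-\tau s_k\big|\ge\ell^{-13}s_k\text{ for all }k. \tag{9}$$

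Treat $k$ as a real variable and set $u=\ln(\tau s_k/|w|)=\sqrt k-\Lambda$. Then $dk=2(\Lambda+u)\,du$, and $0<dk/du\le4\ell$ on the range of $k$. The summand equals

$$\phi(u)=\operatorname{artanh}\frac{\sin\theta}{\cosh u}\le\ln\coth\frac{|u|}2\le\ln\Big(1+\frac2{|u|}\Big).$$

It is even and unimodal. Differentiation in $\theta$ shows that $\int_{\mathbb R}\phi\,du=\pi\theta$.

Let $\mathcal I=\int\phi\,dk$ over the range of $k$. Then $\mathcal I\le\int_{\mathbb R}2(\Lambda+|u|)\phi\,du\le\psi+C$. If $|w|\ge1/(2\kappa)$, the range of $u$ contains $[-U,U]$ with $e^{-U}=5/(n^2\kappa)$. In that case

$$\mathcal I\ge2\Lambda\int_{-U}^U\phi\,du\ge\psi-C\ell/(n^2\kappa).$$

By unimodality, $\Psi$ is at least $\mathcal I$ minus the integral over one $k$-interval of length at most one. That integral is at most $2\int_0^1\ln(1+8\ell/v)\,dv\le C\ln\ell$, which proves (8).

Again by unimodality, $\Psi$ is at most $\mathcal I$ plus twice its largest term. Under the condition in (9), every term is at most $\ln(1+4\ell^{13})$. This proves (9).

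By the choice of $C_1$ and $\kappa_0$, we have $2n\eta\le\ell$. We shall also use

$$\frac{\partial\psi}{\partial\operatorname{Re}w}=2\pi\,\frac{\Lambda\cos\theta+\theta\sin\theta}{|w|}\ge\frac1{|w|}\ge\frac{\partial\ln|w|}{\partial\operatorname{Re}w}. \tag{10}$$

**Step 3: nonresonant $\tau$.** Call $\tau$ *good* if

$$\big||\lambda_j-\lambda_{j'}|-\tau s_k\big|\ge2\ell^{-13}s_k\quad\text{for all }j,j',k .$$

The remaining $\tau$ have measure at most $4\ell^{-13}n^2N$.

Fix a good $\tau$, and let $\mathcal U$ be the union of the closed discs of radius $r_0$ about the $\lambda_j$. Then $g_\tau$ has no zeros in $\mathcal U$. For $z\in\partial\mathcal U$ put

$$w_j^+=z+\bar\lambda_j,\qquad w_j^-=|\operatorname{Re}(z-\lambda_j)|+i\operatorname{Im}(z-\lambda_j).$$

These two points have the same imaginary part, and $w_j^+$ lies to the right of $w_j^-$. Estimate (8) applies to $w_j^+$, and (9) applies to $w_j^-$. With (10) they give

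$$\Psi(z+\bar\lambda_j)+\Psi(z-\lambda_j)\ge\Psi(w_j^+)-\Psi(w_j^-)\ge\ln|w_j^+/w_j^-|-2\eta . \tag{11}$$

For at least one $j$ we have $|z-\lambda_j|=r_0$. For that $j$, $\Psi(w_j^-)\le1$ and $\ln|w_j^+/w_j^-|\le\ell/10$. Moreover $\theta\ge\pi/4$ at $w_j^+$, so $\psi(w_j^+)\ge4.4\ell$. For this index the right side of (11) can therefore be increased by $4\ell$.

Since $\chi$ is even, the left sides of (11) sum to $\ln|g_\tau(z)/g_\tau(-z)|$. Hence, on $\partial\mathcal U$,

$$\Big|\frac{g_\tau(-z)}{g_\tau(z)}\Big|\le e^{-3\ell}|\mathcal B(z)|,\qquad\mathcal B(z)=\prod_j\frac{z-\lambda_j}{z+\bar\lambda_j}. \tag{12}$$

The matrix $H=-P^{1/2}FP^{-1/2}$ satisfies $H+H^T\succ0$. By von Neumann's inequality, $\|h(H)\|\le\sup_{i\mathbb R}|h|$ for every rational $h$ bounded in the right half-plane. Take $h(s)=(\mathcal B(z)-\mathcal B(s))/(z-s)$, for which $\sup_{i\mathbb R}|h|\le2/\operatorname{Re}z\le8\kappa$. By the Cayley–Hamilton theorem $\mathcal B(H)=0$, so $h(H)=\mathcal B(z)(zI-H)^{-1}$. Thus

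$$|\mathcal B(z)|\,\|(zI+F)^{-1}\|\le8\kappa\sqrt{3\kappa}.$$

The length of $\partial\mathcal U$ is at most $2\pi nr_0$. Cauchy's formula and (12) now give

$$\|E\|\le8nr_0\kappa\sqrt{3\kappa}\,e^{-3\ell}\le e^{-3\ell}. \tag{13}$$

**Step 4: averaging.** For a unit vector $v$, the polynomial $p(\tau)=v^T(\delta_\tau P-Y_\tau)v$ is nonnegative on $[1,2]$ and has degree at most $d=4n^2N$. Markov's inequality $\max|p'|\le2d^2\max p$ implies $\max p\le4d^2\int_1^2p$. So the values of $\tau$ that are not good carry at most the fraction

$$4d^2\cdot4\ell^{-13}n^2N=256\,\ell^{-13}n^6N^3\le\tfrac12$$

of $\int_1^2p$. By (7) and (13), $\int_1^2p\le8\kappa^3e^{-6\ell}\delta\le e^{-\ell}\delta$. ∎

### D. Proof of Proposition 4

On $L^2(0,\infty)$ let $\mathcal V$ be convolution with $e^{-t}$, so that $\|\mathcal V\|\le1$. Put

$$\mathcal C(x,u)=x-\mathcal V\big((A+I)x+Bu\big),\qquad\mathcal Ex_0=e^{-t}x_0 .$$

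The operator $\mathcal C$ is affine in $(A,B)$, and $\|\mathcal C\|^2\le10$. The plant equation with $x(0)=x_0$ reads $\mathcal C(x,u)=\mathcal Ex_0$.

Given $w\in L^2$, solve $\dot v=Fv+(A+I)w$, $v(0)=0$, and put $u=K^*v$. Then $\mathcal C(w+v,u)=w$. Integrating the derivative of $v^TPv$ gives $\|v\|^2+\|u\|^2\le4\kappa\|v\|\|w\|$. So $\mathcal C$ has a right inverse of norm at most $5\kappa$, and the spectrum of $\mathcal C\mathcal C^*$ lies in $[1/(25\kappa^2),10]$.

The least-norm formula gives $P=\mathcal E^*(\mathcal C\mathcal C^*)^{-1}\mathcal E$. A scaled Chebyshev polynomial provides $p$ of degree $O(\kappa\ln(2/\eta))$ with $|1-sp(s)|\le\eta$ on the spectral interval. Then $Y=\mathcal E^*p(\mathcal C\mathcal C^*)\mathcal E$ is a polynomial of degree at most $2\deg p$ in $(A,B)$, and $\|Y-P\|\le\eta\kappa$. Take $\eta=\sqrt{\varepsilon/2}/\kappa$ and $\mathcal Y=-B^TY$, and apply Proposition 1b. ∎

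### E. Proof of Proposition 5

**Step 1: a local degree count.** For real $\mu_0$ and $r>0$, consider the annulus $\mathcal A=\{r/2<|\mu-\mu_0|<4r\}$ and its segments $I_\pm=\mu_0\pm[r,2r]$.

**Lemma 1.** *Let $R$ be a rational function of degree at most $q$, and let $0<\eta,\eta'\le1$. Suppose that each of $M$ disjoint annuli of this form carries a holomorphic $f$ with $|f|\le1$, such that $|R-f|\le\eta$ on $I_-$ and $|R-f|\ge\eta'$ on $I_+$. Then*

$$q\ge cM\big(\ln(1/\eta)-C\ln(2/\eta')\big).$$

*Proof.* Write $R=p_1/p_2$ in lowest terms. The Riesz measure [17] of $u=\ln\max(|p_1|,|p_2|)$ has total mass at most $q$. In one annulus, let $\mathcal G$ be the Green potential of this measure, and put $v=\ln|p_1-fp_2|\le u+\ln2$.

The function $u+\mathcal G$ is harmonic there. Hence $u+\mathcal G+\ln2-v$ is nonnegative and superharmonic, and it is at least $\ln(1/\eta)$ on $I_-$. Comparison with the harmonic measure of $I_-$ shows that it is at least $c\ln(1/\eta)$ on $I_+$.

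On $I_+$ we also have $u-v\le\ln(2/\eta')$. Therefore $\mathcal G\ge c\ln(1/\eta)-\ln(4/\eta')$ on $I_+$. The Green function is at most $\ln(8r/|\mu-\mu'|)$, so the mean of $\mathcal G$ over $I_+$ is at most $C$ times the mass in $\mathcal A$. Summing over the annuli proves the lemma. ∎

**Step 2: a line of plants.** Let $4k\le n$ and $\nu=1/(16k^2)$. Take two groups of frequencies,

$$\omega_a=\tfrac14+a(k+1)\nu,\qquad\omega'_{a'}=\tfrac14+a'k\nu+\mu,\qquad 0\le a,a'<k .$$

We have $\omega_a=\omega'_{a'}$ at $\mu_{aa'}=(a(k+1)-a'k)\nu$. These are $k^2$ distinct multiples of $\nu$ in $[-\frac1{16},\frac1{16}]$.

Let $S(\mu)$ be block diagonal, with one block $\omega J$ for each of the $2k$ frequencies, and let $b=(1,\dots,1)^T\in\mathbb R^{4k}$. Put

$$A(\mu)=S(\mu)-\tfrac32\gamma I+\gamma bb^T,\qquad B=\beta b,\qquad\gamma=\frac{c_0}{k^2},\qquad\beta=\sqrt{\frac{2\gamma}\kappa},$$

where $c_0$ is a small absolute constant. We assume that $\rho=\gamma/\beta=\sqrt{c_0\kappa/2}\,/k$ exceeds a large absolute constant.

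For real $|\mu|\le1/8$ these plants belong to the class. The norm bounds are clear. The gain $K=-\kappa B^T$ satisfies

$$\kappa(A+BK)^T+\kappa(A+BK)+I+K^TK=(1-3\gamma\kappa)I\preceq0,$$

so $P\preceq\kappa I$.

To reach order $n$ and $m$ inputs, add a block $-I$ to $A$ and zeros to $B$. The first $4k$ entries of the first row of an $\varepsilon$-optimal gain are then $\varepsilon$-optimal for $(A(\mu),B)$. So a parametrization of exponent $q$ yields an $\varepsilon$-optimal row $K(\mu)$, whose numerators and common denominator have degree at most $q$.

**Step 3: each coincidence of frequencies destabilizes the plant.** Put

$$\mathcal R(s)=(sI+\tfrac32\gamma I-S)^{-1},\qquad h(s)=\gamma b^T\mathcal R(s)b=\sum_{\omega,\pm}\frac{\gamma}{s+\frac32\gamma\pm i\omega},\qquad\Theta=1-h .$$

Fix $a,a'$, and let $\mu=\mu_{aa'}+\gamma\xi$ with complex $\xi$, $|\xi+\sqrt3|\le0.01$. In the half-plane $\operatorname{Re}s\ge-\gamma/4$ the eigenvalues of $A$ are the zeros of $\Theta$, and each term of $h$ has modulus below $0.81$.

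Suppose also that $\operatorname{Im}s\ge0$. In each group keep the term whose frequency is nearest to $\operatorname{Im}s$. Within a group the spacing is at least $k\nu$, so the discarded terms total $O(\gamma k^2)=O(c_0)$. In particular $|h|\le2$.

If the two kept terms do not correspond to $(a,a')$, their frequencies differ by at least $\nu/2$. One of them is then $O(c_0)$ as well, and $|h|\le0.9$. Otherwise, with $s=i\omega_a+\gamma\zeta$,

$$\Theta=1-\frac1{\zeta+3/2}-\frac1{\zeta+3/2-i\xi}+O(c_0).$$

The main part has the zeros $\zeta_\pm=(i\xi-1)/2\pm\sqrt{1-\xi^2/4}$. Here $\zeta_+$ is within $0.02$ of $-i\sqrt3/2$, and $\operatorname{Re}\zeta_-<-0.9$. The case $\operatorname{Im}s\le0$ follows by conjugation.

Let $\mathcal O$ be the disc of radius $\gamma/8$ about $i(\omega_a-\sqrt3\gamma/2)$. For small $c_0$ we conclude that $|\Theta|\ge c$ in the half-plane outside $\pm\mathcal O$. By Rouché's theorem, $\Theta$ has exactly one zero

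$$\lambda(\mu)=i\omega_a+\gamma(\zeta_++O(c_0))$$

in $\mathcal O$, and exactly one zero $\overline{\lambda(\bar\mu)}$ in $-\mathcal O$. Their mean is the holomorphic function

$$\alpha(\mu)=\gamma\Big(\sqrt{1-\xi^2/4}-\tfrac12+O(c_0)\Big),$$

which equals $\operatorname{Re}\lambda$ for real $\mu$. Its main part vanishes at $\xi=-\sqrt3$, with slope $\sqrt3/2$ in $\mu$. By Cauchy's estimates, $\alpha$ has a real zero $\mu_0$ with

$$\Big|\frac{\alpha(\mu)}{\mu-\mu_0}-1\Big|\le\frac12\qquad\text{for }|\mu-\mu_0|\le\gamma/400 . \tag{14}$$

From now on $c_0$ is fixed.

**Step 4: the optimal gain changes branch at $\mu_0$.** We have

$$(sI-A)^{-1}b=\frac{\mathcal R(s)b}{\Theta(s)},\qquad \mathcal R(s)^T\mathcal R(-s)=\frac{\mathcal R(s)^T+\mathcal R(-s)}{3\gamma}.$$

Taking a Schur complement in $sI-D$, we find that the eigenvalues of $D$ in the strip $|\operatorname{Re}s|\le\gamma/4$ are the zeros of

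$$\Theta(s)\Theta(-s)+\tfrac13\varsigma\,\big(h(s)+h(-s)\big),\qquad\varsigma=\beta^2/\gamma^2 .$$

Allow $\varsigma$ to be complex, with $|\varsigma|\le c$. By Step 3 and Rouché's theorem, there are two zeros in each of $\pm\mathcal O$ and no others in the closed strip.

Let $\Sigma$ be the square of the half-difference of the two zeros in $\mathcal O$. Let $f_0$ be $\operatorname{tr}A$ plus the sum of the eigenvalues of $D$ to the right of the strip. Both functions are holomorphic in $(\mu,\varsigma)$, with $|\Sigma|\le\gamma^2$ and $|f_0|\le Ck$.

At $\varsigma=0$ the spectrum of $D$ consists of those of $A$ and $-A$, so $\Sigma=\alpha^2$ and $f_0=2\alpha$. The Schwarz lemma gives

$$\Sigma=\alpha^2+O(\beta^2),\qquad f_0=2\alpha+O(k\beta^2/\gamma^2). \tag{15}$$

For real $\mu$ and the actual $\beta$, the two zeros in $\mathcal O$ are mirror images in the imaginary axis, and those in $-\mathcal O$ are their conjugates. Therefore $\Sigma>0$ and

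$$B^TPB=\operatorname{tr}A-\operatorname{tr}F=f_0+2\sqrt\Sigma .$$

Around each of the $k^2$ points $\mu_0$, take the annuli with $r=8^{-j}\gamma/400$, $j\ge1$, and $r\ge C\beta$. They are disjoint, and there are at least $ck^2\ln\rho$ of them. By (14) and (15), $|\Sigma/\alpha^2-1|\le1/2$ on each. Hence

$$f=f_0-2\alpha\sqrt{\Sigma/\alpha^2}$$

is holomorphic there, with $|f|\le Ck$ and $|f|\le Ck^3\beta^2/r$. Moreover,

$$B^TPB=f\ \text{ on }I_-,\qquad B^TPB-f=4\sqrt\Sigma\ge r\ \text{ on }I_+ . \tag{16}$$

**Step 5: proof of a).** By Proposition 1b, $|K(\mu)B+B^TPB|\le4\kappa\sqrt\varepsilon\le1/\kappa$. Also $r\ge\beta=2\rho/\kappa\ge2/\kappa$ and $|f|\le\kappa$. Apply Lemma 1 to $-K(\mu)B/\kappa$ and $f/\kappa$, with $\eta=4\sqrt\varepsilon$ and $\eta'=\kappa^{-2}$. For large $C_0$ this gives

$$q\ge ck^2\ln\rho\,\ln(1/\varepsilon).$$

Choose $k=\min(\lfloor n/4\rfloor,\lfloor c\sqrt\kappa\rfloor)$, with $c$ so small that $\rho$ is as large as required. Then $k^2\ln\rho\ge c\,n^2\ln(1+\kappa/n^2)$, which proves a).

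**Step 6: proof of b).** Take $k=\lfloor n/4\rfloor$, and keep only the annuli with $r\ge\gamma\rho^{-1/4}$. For large $C_0$ there are at least $ck^2\ln\rho$ of them, and $\rho\ge\kappa^{1/4}$.

On $I_-$, (16) gives $b^TPb\le Ck^3/r$. The trace of (1) gives $3\gamma\operatorname{tr}P\le4k+2\gamma b^TPb$. Hence $\operatorname{tr}P_K\le2\operatorname{tr}P\le Ck^3/r$. The trace of (2) now gives

$$\|K\|^2\le\big(3\gamma+2\|B\|\|K\|\big)\operatorname{tr}P_K,\qquad\text{so}\qquad\|K\|^2\le Ck^7\rho^{1/4}\ \text{ on }I_- .$$

On $I_+$ we have $\operatorname{Re}\lambda\ge r/2$. So the circle $|s-\lambda|=r/4$ lies in $\mathcal O$ and in the open right half-plane. The minimum modulus principle for $\Theta(s)/(s-\lambda)$ in $\mathcal O$ gives $|\Theta|\ge cr/\gamma$ on this circle.

Since $K$ is stabilizing, $\Theta(s)-\beta K\mathcal R(s)b$ has no zeros inside the circle, whereas $\Theta$ has one. As $\|\mathcal R(s)b\|\le2\sqrt k/\gamma$ there, Rouché's theorem forces $\beta\sqrt k\,\|K\|\ge cr$. Thus

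$$\|K\|^2\ge c\rho^{3/2}/k\ \text{ on }I_+ .$$

For large $C_0$, Lemma 1 therefore applies to $R=K(\mu)K(\mu)^T/\rho$, which has degree at most $2q$, with $f=0$, $\eta=\rho^{-1/2}$ and $\eta'=1$. It gives $q\ge ck^2\ln^2\rho\ge c\,n^2\ln^2\kappa$. ∎
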